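# The Depth Cost of Minimal Width in Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how deep a ReLU network of minimal width must be to reproduce a given network of arbitrary width. Uniform approximation in $d$ variables requires width $d+1$, and the known constructions at this width have depth exponential in $d$, even if the target is itself a small network. We show that polynomial depth suffices. If a 1-Lipschitz function on the unit cube, $d\ge4$, is within $\varepsilon$ of a network of width $W$ and depth $L$, then it is uniformly within $43\varepsilon$ of a network of width $d+1$ and depth $dWL^2\varepsilon^{-3}$, up to a logarithmic factor. The proof starts from the construction of Vallin, Larsson and Larson, in which the layers are projections that gradually sweep up the domain. We keep the front of the sweep flat and let the projections run a reversible computation on it. For approximation in measure with $m$ outputs, we show that the least width at which the overhead is logarithmic in $1/\varepsilon$ is exactly $\max(d,m,2)+1$. This disproves a conjecture of Vardi, Yehudai and Shamir.

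## 1 Introduction

Restricting the depth of a neural network can force an exponential increase in its width [12]. Lu et al. [10] asked whether restricting the width can be similarly expensive. The question is most delicate at the smallest width that allows universal approximation. For the Rectified Linear Unit (ReLU) and scalar functions of $d$ variables, this width is $d+1$ in the uniform norm [6]. Such a network has room for its input and one more number. Moreover, a ReLU unit destroys information whenever it acts nonlinearly. It is therefore unclear whether the intermediate results of a wide network can be stored at all.

**Contributions.** Let the target network have width $W$, depth $L$ and parameters bounded by $B$, and put $b=L\log_2(2WB)+\log_2(2/\varepsilon)$. We obtain the following results.

- In the uniform norm, the minimal width $d+1$ has polynomial cost. For 1-Lipschitz targets and $d\ge4$, accuracy $O(\varepsilon)$ is reached with depth
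$$N\lesssim d\,WLb\,\varepsilon^{-3}$$

- Outside a set of arbitrarily small volume, accuracy $\varepsilon$ is reached with width $\max(d,m,2)+1$ and depth
$$N\lesssim WLb$$
where $m$ is the number of outputs.

- With one unit less, which still allows universal approximation in $L^p$, the depth must grow as a power of $1/\varepsilon$. This holds for all $d$ and $m$. For $m=1$ and fixed $d\ge3$, the additional depth is of exact order $1/\varepsilon$.

**Related Works.** Hanin and Sellke [6] approximate Lipschitz functions uniformly at width $d+1$ with depth of order $\varepsilon^{-(d+1)}$. Vallin, Larsson and Larson [14], building on [13], regard the layers as oblique projections onto half-spaces. They project the graph of a function from the outside in, one spherical cap at a time, and the number of caps is again exponential in $d$. Their method is our starting point. Further quantitative results near the minimal width appear in [8, 17], and recent lower bounds on the width for several outputs in [4]. In $L^p$ on a cube, the minimal width is $\max(d,m,2)$ [7].

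A network with one hidden layer can be rearranged to have width $d+2$ [5]. For deep targets the closest work is that of Vardi, Yehudai and Shamir [15]. With high probability over the input, they simulate a network at width $\max(d+2,10)$ and depth $O(W^2L^2\log(WB/\varepsilon))$. In [15, Section 4] they conjecture that this is impossible below width $d+2$, unless the number of parameters grows by a factor polynomial in $W$ and in the Lipschitz constant. We show that the conjecture fails at width $d+1$ for every $d\ge2$, and that a polynomial dependence on the Lipschitz constant does appear at width $d$.

We use several known techniques. Digit extraction goes back to [1], and storing a whole layer in one number is the method of [15]. Running a computation backwards is due to Bennett [2], and borrowing occupied memory is the idea of catalytic computation [3]. Shifted grids are used to remove exceptional sets in [9].

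**Outline.** Section 2 states the problem and the results. Section 3 rewrites the narrow network in terms of projections and the target in terms of digits. Section 4 treats the uniform norm, and Section 5 approximation in measure. Conclusions follow in Section 6, and auxiliary proofs in Appendix A.

## 2 Simulation Problem

Throughout, $Q=[0,1]^d$ and $0<\varepsilon\le1$. Distances and Lipschitz constants refer to the maximum norm $|\cdot|$, and $C$ denotes absolute constants. Piecewise linear functions are continuous and have finitely many pieces.

**Definition 2.1 (Networks).** A network of depth $N$ is a map
$$F=A_{N+1}\circ\mathrm{ReLU}\circ A_N\circ\cdots\circ\mathrm{ReLU}\circ A_1$$
with affine $A_k$. Its width is the largest number of units in a hidden layer. A network has *size* $(W,L,B)$, where $L,B\ge1$, if its depth is at most $L$, every layer including the input and output has at most $W$ units, and all parameters lie in $[-B,B]$.

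**Definition 2.2 (Precision and Critical Width).** For a target $G:\mathbb R^d\to\mathbb R^m$ of size $(W,L,B)$, set
$$b=L\log_2(2WB)+\log_2(2/\varepsilon),\qquad w_*=\max(d,m,2)$$

### 2.1 Main Results

**Theorem 2.3 (Uniform Simulation).** *Let $d\ge4$, let $f:Q\to\mathbb R$ be 1-Lipschitz, and let $G$ be a network of size $(W,L,B)$ with $\sup_Q|f-G|\le\varepsilon$. Then there is a network $F$ of width $d+1$ and depth $N$ such that*
$$\boxed{\sup_Q|f-F|\le43\varepsilon,\qquad N\le C\,d\,WLb\,\varepsilon^{-3}}$$

For $d\le3$, the depth in [6] is already $O(\varepsilon^{-4})$. Hence the cost is polynomial in every dimension, with a degree independent of $d$.

**Theorem 2.4 (Simulation in Measure).** *Let $0<\delta<1$.*

1. *For every network $G:\mathbb R^d\to\mathbb R^m$ of size $(W,L,B)$ there is a network $F$ with $|F-G|\le\varepsilon$ on $Q$ outside a set of volume $\delta$, and*
$$\boxed{\text{width}\le w_*+1,\qquad N\le C\,WLb}$$
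2. *Let $d\ge3$, and let $f$ and $G$ be as in Theorem 2.3. Then a network of width $d$ and depth at most $C(\varepsilon^{-1}+WLb)$ is within $3\varepsilon$ of $f$ outside a set of volume $\delta$.*

**Theorem 2.5 (Cost of the Critical Width).** *Fix $d$ and $m$. Let $\alpha=1$ if $d\ge\max(m,2)$, let $\alpha=1/m$ if $m>d$, and let $\alpha=1/4$ if $d=m=1$. For every sufficiently small $\varepsilon$ there is a 1-Lipschitz $f:Q\to\mathbb R^m$ with the following properties, where the constants depend only on $d$ and $m$.*

1. *For each $\varepsilon'\in(0,\varepsilon]$, a network of size $(O(1),O(\log(1/\varepsilon')),O(1))$ is uniformly within $\varepsilon'$ of $f$.*
2. *Every network of width at most $w_*$ that is within $\varepsilon$ of $f$ on a set of volume $1/2$ has depth*
$$\boxed{N\ge c\,\varepsilon^{-\alpha}}$$

By Theorem 2.4, the same functions need only depth $O(\log^2(1/\varepsilon))$ at width $w_*+1$. Thus $w_*+1$ is the least width at which all networks can be simulated in measure with depth polynomial in their size and in $\log(1/\varepsilon)$.

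**Remark 2.6 (The Conjecture of [15]).** For $m=1$ and $d\ge2$, Theorem 2.4 gives width $d+1$ and $O(d^2WL^2\log(2WB/\varepsilon))$ parameters. Since $d\le W$, this is within the bound $O(dW^2L^2\log^2(2WB/\varepsilon))$ of [15, Theorem 4.1]. As $\delta$ is arbitrary, the result covers every input distribution with a bounded density.

**Remark 2.7 (Other Normalizations).** A $\Lambda$-Lipschitz target with $\Lambda\ge1$ is handled by dividing it by $\Lambda$, which replaces $\varepsilon$ by $\varepsilon/\Lambda$. Theorem 2.4 extends to $L^p$, $p<\infty$, by truncating the output in two more layers. Theorem 2.5 extends by Chebyshev's inequality.

### 2.2 Proof Outline

Write the input as $x=(z,t)\in\mathbb R^{d-1}\times\mathbb R$ and call the remaining unit $y$. The proof of Theorem 2.3 has four steps.

- A hyperplane $t=\tau$, the *front*, moves across the domain and collects the points it meets. By tilting it slightly and projecting obliquely, we apply invertible maps to the collected points (Section 4.1).
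- Other points are collected in the middle of a computation and pass through only part of it. Their error is small if all intermediate maps are close to the identity (Section 4.2).
- We therefore evaluate the target in very small perturbations of three coordinates, add the result to $y$, and undo the perturbations (Section 4.3).
- While crossing each slab, we add the change in $G$ across that slab. These changes telescope (Section 4.4).

### 2.3 Application to Binary Classification

Suppose that a $\Lambda$-Lipschitz network $G$, with $\Lambda\ge1$, satisfies $G\ge1$ on one class and $G\le-1$ on another. Apply Theorem 2.3 to $f=G/\Lambda$ with $\varepsilon=1/(50\Lambda)$. The resulting network has width $d+1$ and depth $O(dWLb\Lambda^3)$, and its sign classifies every point of both classes correctly.

The slightly stronger Theorem 4.5 allows $y$ to be an input. Applied to $-f$, it approximates the graph of $f$ by a zero contour in $\mathbb R^{d+1}$, as in [14]. The exponential dependence on $d$ in that setting thus disappears whenever $f$ is close to a network of polynomial size.

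## 3 Geometrical Structure of ReLU Layers

### 3.1 Projections on Half-Spaces

Let $\mu$ be an affine function on $\mathbb R^w$ with linear part $\mu'$, and let $\mu'(\xi)=1$. The map
$$\pi(p)=p+\mathrm{ReLU}(-\mu(p))\,\xi \tag{3.1}$$
fixes the half-space $\{\mu\ge0\}$ and moves all other points along $\xi$ to its boundary. We call it a *projection*. The following lemma is from [14, Section 3], and a short proof is included in Appendix A.1.

**Lemma 3.1 (Projections as Layers).** *On a bounded set, any composition of affine maps and $N$ projections of $\mathbb R^w$ agrees with a network of width $w$ and depth $N$.*

Projecting along the pieces of a graph gives a version of [11, Lemma 14].

**Lemma 3.2 (Projection along a Graph).** *Let $\varphi:\mathbb R\to\mathbb R^r$ be piecewise linear with $\ell$ breakpoints. On bounded subsets of $\mathbb R\times\mathbb R^r$, the map $(u,a)\mapsto a+\varphi(u)$ is computed with width $r+1$ and depth $\ell$.*

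*Proof.* Let $u_1<\dots<u_\ell$ be the breakpoints, and let $v_j$ be the slope immediately to the left of $u_j$. For $j=1,\dots,\ell$, project onto $\{u\ge u_j\}$ along $(1,-v_j)$. Before step $j\ge2$ we have $u\ge u_{j-1}$, so every step preserves $a+\varphi(u)$. At the end $u\ge u_\ell$, where this quantity is affine. Apply Lemma 3.1. ∎

### 3.2 A Modified Target Network

Let $\beta_j(X)$ be the binary digit of weight $2^j$ in an integer $X\ge0$. A *digit map* of length $\ell$ is a map
$$X\mapsto a+\sum_{j<\ell}a_j\beta_j(X),\qquad 0\le X<2^\ell$$
with integer coefficients. The *code* of $\mathbf j\in\{0,\dots,M\}^d$ is the integer $\sum_i2^{k(i-1)}j_i$, where $k=\lceil\log_2(M+1)\rceil$.

**Lemma 3.3 (Networks as Digit Maps).** *Let $G:\mathbb R^d\to\mathbb R^m$ have size $(W,L,B)$, and let $M\ge1$. There are an integer $q\le C(b+\log_2M)$ and a composition of digit maps, of total length at most $CWLq$, with the following property. It takes the code of each $\mathbf j$ to the concatenation of $m$ words $X_1,\dots,X_m$ of $2q+1$ digits, where*
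$$|2^{-q}X_i-2^q-G_i(\mathbf j/M)|\le\varepsilon$$

The proof is in Appendix A.1. To evaluate a digit map, we remove one digit at a time. Put $\operatorname{clip}(u)=\min(1,\max(0,u))$ and fix $0<\eta<1$. If $u=X+\theta$, with an integer $0\le X<2^{j+1}$ and $0\le\theta\le1-\eta$, then
$$\beta_j(X)=\tilde\beta_j(u):=\operatorname{clip}\bigl((u-2^j+\eta)/\eta\bigr) \tag{3.2}$$
Moreover, $u-2^j\tilde\beta_j(u)$ has the same form with $j-1$ in place of $j$.

## 4 Sweeping the Domain

In this section the state is $(p,t)\in\mathbb R^{d+1}$, where $p=(z,y)\in\mathbb R^{d-1}\times\mathbb R$.

### 4.1 A Single Ramp

A *ramp* is a map of $\mathbb R^d$ of the form
$$\rho(p)=p+\operatorname{clip}(\lambda(p))\,v,\qquad \kappa:=1+\lambda'(v)>0$$
where $\lambda$ is affine and possibly constant. We have $\lambda\circ\rho=\lambda+(\kappa-1)\operatorname{clip}\lambda$, and so $\operatorname{clip}(\lambda(\rho(p))/\kappa)=\operatorname{clip}(\lambda(p))$. Hence $\rho$ is invertible, and its inverse is the ramp $p\mapsto p-\operatorname{clip}(\lambda(p)/\kappa)\,v$.

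**Lemma 4.1 (A Ramp on the Front).** *Let $\rho$ be a ramp and let $\tau<\tau'$. For any bounded subset of $\{t\ge\tau\}$, there is a composition of three projections that acts on it as follows.*

1. *Points with $t\ge\tau'$ are fixed.*
2. *A point $(p,\tau)$ is sent to $(\rho(p),\tau')$.*
3. *A point $(p,t)$ with $\tau\le t\le\tau'$ is sent to $(p^*,\tau')$, where $p^*$ lies on the segment from $p$ to $\rho(p)$.*

*Proof.* Let $|\lambda|\le R$ on the set. Choose $\omega>0$ with $\omega(R+\kappa)\le\tau'-\tau$, and use the coordinate $r=(t-\tau)/\omega$. Apply in order
$$\begin{aligned}
&r\mapsto\max(r,\lambda(p)-1)\\
&(p,r)\mapsto(p,r)+\theta\,(v,\kappa),\qquad\theta=\mathrm{ReLU}(\lambda(p)-r)\\
&t\mapsto\max(t,\tau')
\end{aligned}$$
These are projections. For the second one, take $\mu=r-\lambda(p)$ and note that $\mu'(v,\kappa)=1$.

If $t\ge\tau'$, then $r\ge R$ and nothing moves. Suppose that $t\le\tau'$. After the first step $r\ge\max(0,\lambda(p)-1)$, with equality if initially $t=\tau$. Therefore $0\le\theta\le\operatorname{clip}(\lambda(p))$, with equality on the right if initially $t=\tau$. A point moved by either of the first two steps ends that step with $r\le R+\kappa$. The third step thus gives $t=\tau'$. ∎

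### 4.2 A Sequence of Ramps

Fix $n=\lceil1/\varepsilon\rceil$ and $h=1/n$, and let
$$\mathcal B_Y=[-2h,2h]^{d-1}\times[-Y,Y]$$
A *program* of length $J$ is a sequence of ramps $\rho_1,\dots,\rho_J$. We write $P_j=\rho_j\circ\dots\circ\rho_1$, with $P_0$ the identity. The program is *$Y$-confined* if
$$\boxed{P_j(p)-p\in\mathcal B_Y\quad\text{for all }p\in\mathbb R^d\text{ and all }j}$$

**Lemma 4.2 (Crossing a Slab).** *Consider a $Y$-confined program of length $J$, numbers $\tau<\tau'$, and a bounded subset of $\{t\ge\tau\}$. There is a composition of $3J$ projections that acts on this set as follows.*

1. *Points with $t\ge\tau'$ are fixed.*
2. *A point $(p,\tau)$ is sent to $(P_J(p),\tau')$.*
3. *A point $(p,t)$ with $\tau\le t\le\tau'$ is sent to $(p^*,\tau')$, where $p^*-p\in4\mathcal B_Y$.*

*Proof.* Choose $\tau=\tau_0<\dots<\tau_J=\tau'$, and apply Lemma 4.1 to $\rho_j$ on $[\tau_{j-1},\tau_j]$ for each $j$. The first two claims follow.

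A point with $t\in[\tau_{j-1},\tau_j]$ is fixed before step $j$. It then moves along part of the segment from $p$ to $\rho_j(p)$, after which $P_J\circ P_j^{-1}$ is applied. Both this map and $\rho_j=P_j\circ P_{j-1}^{-1}$ displace every point by a vector in $2\mathcal B_Y$. ∎

The bound in the third claim is independent of $J$. A confined computation of any length can therefore be carried out within one slab. We build such computations from the following maps.

**Lemma 4.3 (Univariate Updates).** *Let $\Psi:\mathbb R\to\mathbb R^d$ be bounded and piecewise linear with at most $\ell\ge1$ breakpoints, and suppose that $u+\Psi_i(u)$ is strictly increasing. Then $p\mapsto p+\Psi(p_i)$ is computed by a program of length $\ell$ for which $P_j(p)-p\in\Psi(\mathbb R)$ when $j\ge1$.*

The proof is in Appendix A.2.

### 4.3 Computing on the Front

**Shifted Grids.** Put
$$K=dn,\qquad M=n+17,\qquad Z=[-8h,1+8h]^{d-1}$$
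For a shift $s\in\{0,\dots,K-1\}$ and $j\in\mathbb Z$, let $c_j=(j-8-s/K)h$. The *cells* $[c_j-h/2,c_j+h/2]$ with $0\le j\le M$ cover $[-8h,1+8h]$. The *core* of a cell is given by $|u-c_j|\le h/2-h/(2K)$. It contains all points within $h/4$ of $c_j$.

We call $s$ *good* for $z\in Z$ if every coordinate of $z$ lies in a core. In that case, let $\mathbf j$ be the vector of cell indices and put $\zeta_s(z)=\mathbf j/M\in[0,1]^{d-1}$. Since $0\le jh-j/M\le17h$, we have
$$|\zeta_s(z)-z|\le10h \tag{4.1}$$
Cell endpoints of different shifts are at least $h/K$ apart, so each coordinate misses the cores for at most one shift. Hence
$$\text{for every }z\in Z,\text{ at most }d-1\text{ shifts are not good.} \tag{4.2}$$

**Proposition 4.4 (Adding a Network).** *Let $d\ge4$. Suppose that $H:\mathbb R^{d-1}\to\mathbb R$ differs by a constant from a network of size $(2W,L,2B)$, and that $|H|\le Y$ on $[0,1]^{d-1}$. Then a $Y$-confined program of length at most $CKn\,WLb$ computes*
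$$\boxed{(z,y)\mapsto\Bigl(z,\;y+\frac1K\sum_{s=0}^{K-1}g_s(z)\Bigr)}$$
*Here $|g_s|\le Y$ everywhere, and $|g_s(z)-H(\zeta_s(z))|\le\varepsilon h$ whenever $s$ is good for $z\in Z$.*

*Proof.* Fix $s$. Let $S:\mathbb R\to\mathbb R$ equal $c_j$ on the core of cell $j$. Let it be the identity at the cell endpoints and outside the cells, and affine on the remaining intervals. It is nondecreasing, has $O(n)$ breakpoints, and satisfies $|S(u)-u|\le h/2$. For parameters $\gamma>0$ and $0\le\nu\le1$, put
$$S_\nu(u)=(1-\nu)S(u)+\nu u,\qquad e(u)=\frac{u-S(u)}{\gamma}$$
Let $\chi$ be the affine function with $\chi(c_j)=j$, truncated to $[0,M]$.

**Instructions.** We use $z_1,z_2,z_3$ as registers. For $i\in\{1,2,3\}$ and $l\ne i$, consider
$$\begin{aligned}
\text{Clear:}\quad&z_i\mapsto S_\nu(z_i)\\
\text{Read:}\quad&z_i\mapsto z_i+\gamma\,a\,\chi(S(z_l))\\
\text{Add:}\quad&z_i\mapsto z_i+\gamma\,\psi(e(z_l))
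\end{aligned}$$
Here $a$ is a constant, and $\psi$ is bounded and piecewise linear with at most four breakpoints. If $\nu>0$, Lemma 4.3 turns each instruction into a program of length $O(n)$.

**Exact Computation.** First take $\nu=0$, and let $s$ be good for $z$. If $z_i=c_j+\gamma u$ with $|\gamma u|\le h/4$, then $\chi(S(z_i))=j$ and $e(z_i)=u$. We then say that register $i$ contains $u$. Thus Clear sets a content to zero, Read adds a multiple of a cell index, and Add adds a function of another content.

Clear the three registers. Read the indices of $z_2,\dots,z_{d-1}$ into register 1, with the weights they have in the code. Read the index of $z_1$ into register 2, add it to register 1, and clear register 2. Register 1 now contains the code of $\mathbf j$.

Next evaluate the digit maps of Lemma 3.3 for $H$, with accuracy $\varepsilon h/2$. Suppose the contents are $(u,v,0)$ and digit $j$ is next. Two Add instructions and one Clear give
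$$\bigl(0,\;v+a_j\tilde\beta_j(u),\;u-2^j\tilde\beta_j(u)\bigr)$$
after which the first and third registers exchange roles. The constant term of a digit map takes one more Add. When a digit map is finished, one register contains its value and the other two contain zero, so the next can begin.

Only finitely many contents occur, so each $\psi$ can be truncated without changing the result. Let $\Phi_\nu$ be the resulting composition of $O(WLb)$ instructions. At the end of $\Phi_0$, an affine function of one content $e(z_i)$ is within $\varepsilon h/2$ of $H(\zeta_s(z))$. Let $\psi_*$ be this function truncated to $[-Y,Y]$. The truncation does not increase the error.

**Choice of Parameters.** The constants $a$ and the functions $\psi$ do not depend on $\gamma$. Choose $\gamma$ so small that the maximal displacements of all Read and Add instructions sum to at most $h/4$. This guarantees the condition $|\gamma u|\le h/4$ used above. Define
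$$g_s(z)=\psi_*\bigl(e(\Phi_\nu(z)_i)\bigr)$$
This function is jointly continuous in $(\nu,z)$, and the set of $z\in Z$ for which $s$ is good is compact. We can therefore fix $\nu>0$ such that the error on that set is at most $\varepsilon h$.

**Confinement.** Let a register start at an arbitrary real number, in $[c_j,c_{j+1}]$ with $j\in\mathbb Z$. After each instruction it lies in $[c_j-\sigma,c_{j+1}+\sigma]$, where $\sigma\le h/4$ is the sum of the maximal Read and Add displacements so far. Indeed, $S_\nu$ is increasing and moves the endpoints of this interval inwards or not at all. By Lemma 4.3, a partly executed instruction adds at most $h/2$. Every initial part of $\Phi_\nu$ therefore moves $z$ by at most $2h$.

**Undoing the Computation.** Run $\Phi_\nu$, then the univariate update $y\mapsto y+\psi_*(e(z_i))/K$, and then the inverse ramps of $\Phi_\nu$ in reverse order. On all of $\mathbb R^d$, the result is
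$$(z,y)\mapsto(z,\;y+g_s(z)/K)$$
During the reverse run, $z$ retraces its earlier values. Hence this program is $Y/K$-confined. Since it restores $z$ exactly, the concatenation over all $K$ shifts is $Y$-confined, and it has the stated length. ∎

### 4.4 Error Estimate and Total Number of Layers

**Theorem 4.5 (Error Estimate).** *Under the assumptions of Theorem 2.3, let $I$ be a bounded interval. There is a network $F$ of width $d+1$ and depth at most $CdWLb\,\varepsilon^{-3}$ such that, on $Q\times I$,*
$$\boxed{F(x,y)=y+\hat f(x),\qquad\sup_Q|f-\hat f|\le43\varepsilon}$$

*Proof.* Put $t_l=lh$, and define
$$H_l(z)=G(z,t_{l-1})-G(z,t_l)\quad(1\le l\le n),\qquad H_{n+1}(z)=G(z,1)-G(0)$$
These functions satisfy the assumptions of Proposition 4.4, with $Y=3\varepsilon$ for $l\le n$ and $Y=3$ for $l=n+1$. Let $g_{l,s}$ be the functions it provides. For $l=1,\dots,n+1$, use Lemma 4.2 to run the program for $H_l$ on $[t_{l-1},t_l]$. Finally, output the $y$-coordinate plus $G(0)$.

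By Lemma 3.1 this is a network of width $d+1$. Its depth is at most $3(n+1)\cdot CKnWLb$, which has the stated order. None of the half-spaces depends on $y$, so the output has the form $y+\hat f(x)$.

Let $x=(z,t)\in Q$, with $t\in[t_{l-1},t_l]$ and $l\le n$. The point is fixed by the first $l-1$ programs. After program $l$ it lies on the front, at $(z^*,y^*)$, where
$$|z^*-z|\le8h,\qquad|y^*-y|\le12\varepsilon$$
In particular $z^*\in Z$. All later programs act on the point in full, so
$$\hat f(x)=y^*-y+\frac1K\sum_sT_s,\qquad T_s=G(0)+\sum_{k=l+1}^{n+1}g_{k,s}(z^*)$$

Suppose that $s$ is good for $z^*$, and let $\zeta=\zeta_s(z^*)$. The values $H_k(\zeta)$ telescope, and there are at most $n$ of them. Hence $|T_s-G(\zeta,t_l)|\le\varepsilon$. By (4.1), the point $(\zeta,t_l)$ is within $18h$ of $x$. Consequently $|T_s-f(x)|\le20\varepsilon$.

For the other shifts, we use $n\varepsilon\le2$ to get
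$$|T_s-f(x)|\le|G(0)-f(x)|+3n\varepsilon+3\le11$$
By (4.2), these make up a fraction less than $1/n\le\varepsilon$ of all shifts. The total error is at most $12\varepsilon+20\varepsilon+11\varepsilon=43\varepsilon$. ∎

Theorem 2.3 follows by setting $y=0$.

## 5 Approximation in Measure

### 5.1 Construction

Consider $r$ registers $p\in\mathbb R^r$. Apply Lemma 3.2 with $u=p_i$, $a=p-p_ie_i$ and $\varphi(u)=ue_i+\Psi(u)$, where $e_i$ is the coordinate vector. This computes any piecewise linear update $p\mapsto p+\Psi(p_i)$ at width $r+1$, with one layer per breakpoint.

Suppose that $p_i=X+\theta$, as in (3.2). Applying
$$p\mapsto p+\tilde\beta_j(p_i)\,(v_j-2^je_i),\qquad (v_j)_i=0$$
for decreasing $j$ removes the digits of $X$ and adds arbitrary linear functions of them to the other registers. We call this a *scan*. It costs two layers per digit.

*Proof of Theorem 2.4.* For the first claim, take $r=w_*$ and $\eta=\delta/d$. Choose $k=O(b)$ with $(WB)^{L+1}2^{-k}\le\varepsilon/2$, and put $M=2^k-1$. Outside a set of volume $\delta$, the scaled inputs satisfy
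$$p_i=2^kx_i=j_i+\theta_i,\qquad j_i\in\{0,\dots,M\},\quad0\le\theta_i\le1-\eta$$
Since $|x-\mathbf j/M|\le2^{-k}$, we have $|G(x)-G(\mathbf j/M)|\le\varepsilon/2$.

If $d=1$, an empty register is available. If $d\ge2$, scan $p_1$ into the occupied register $p_2$, so that
$$p_2=(2^kj_1+j_2)+\theta_2 \tag{5.1}$$
This number can again be scanned, and $p_1$ can be set to zero. Now scan all occupied registers into the empty one to form the code of $\mathbf j$, and set the others to zero. So far we have used $O(dk)$ layers.

Evaluate the digit maps of Lemma 3.3, with accuracy $\varepsilon/2$, by scanning back and forth between two registers. Then scan the leading $m-1$ words of the result into $m-1$ empty registers, leaving the last word in place. An affine map gives the output. The total depth is $O(WLb)$.

For the second claim, take $k=\lceil\log_2(2/\varepsilon)\rceil$. We produce (5.1) directly from Lemma 3.2, with $u=p_1$ and $a=(p_2,\dots,p_d)$. The function $\varphi$ is a staircase that adds $2^kj$ to $p_2$ when $u\in[j,j+1-\eta]$. This takes width $d$ and at most $2^{k+1}=O(1/\varepsilon)$ layers. There remain $d-1\ge2$ registers, each of which can be scanned, so the preceding construction continues at width $d$. Its output is within $\varepsilon$ of $G(\mathbf j/M)$, and hence within $3\varepsilon$ of $f(x)$. ∎

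### 5.2 Lower Bounds

At the critical width, the projections impose a rigid structure on the network. The first part of the next lemma refines the description of the affine region in [6, Section 3]. The proof is in Appendix A.3.

**Lemma 5.1 (Structure at the Critical Width).** *Let $F:\mathbb R^d\to\mathbb R^m$ have depth $N$.*

1. *If the width is at most $d$, then $\mathbb R^d$ is partitioned into at most $dN+1$ convex sets. Each has a direction $\xi$ such that $F$ is affine on all its chords parallel to $\xi$.*
2. *If the width is at most $m$ and $d<m$, then the image of $F$ lies in $mN+1$ hyperplanes.*
3. *If $d=m=1$ and the width is at most 2, then $[0,1]$ is divided into finitely many intervals on which $F$ is affine. The values of $F$ at their endpoints form a set $V$ with $\#V\le2(N+1)^2$.*

We also use that a quadratic $P$ with leading coefficient $a>0$ satisfies
$$\operatorname{length}\{u:|P(u)|\le\varepsilon\}\le2\sqrt{2\varepsilon/a} \tag{5.2}$$

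*Proof of Theorem 2.5.* In each case let $E=\{x\in Q:|F(x)-f(x)|\le\varepsilon\}$, and assume that $\operatorname{vol}E\ge1/2$.

**The Case $d\ge\max(m,2)$.** It suffices to use one output. Put $h=128d^2\varepsilon$ and
$$f(x)=\frac hd\sum_{i=1}^d\operatorname{dist}(x_i/h,\mathbb Z)^2$$
This function is 1-Lipschitz. On the cube of side $h$ centered at $c\in h\mathbb Z^d$, it equals $\|x-c\|_2^2/(dh)$.

Let $D$ be the intersection of $Q$ with one of the sets in Lemma 5.1, and normalize $\|\xi\|_2=1$. The cubes divide a chord of Euclidean length $\ell$ into at most $\sqrt d\,\ell/h+d+1$ pieces. By (5.2), each piece meets $E$ in length at most $2\sqrt{2\varepsilon dh}=h/(4\sqrt d)$. The orthogonal projection of $Q$ along $\xi$ has volume $\sum_i|\xi_i|\le\sqrt d$. Integration over the chords gives
$$\operatorname{vol}(E\cap D)\le\tfrac14\operatorname{vol}D+\tfrac14(d+1)h$$
Summing over $D$, we get $(dN+1)(d+1)h\ge1$. Hence $N\ge c/\varepsilon$ for small $\varepsilon$.

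**The Case $m>d$.** Take $f(x)=(x_1,x_1^2/2,\dots,x_1^m/m)$. Write one of the hyperplanes in Lemma 5.1 as $a\cdot v=a_0$, with $\sum_{i\ge1}|a_i|=1$. If $x\in E$ is mapped into it, then $|P(x_1)|\le\varepsilon$, where $P(u)=\sum_ia_iu^i/i-a_0$. This polynomial has a coefficient of modulus at least $m^{-2}$.

If $\{u\in[0,1]:|P(u)|\le\varepsilon\}$ has length $\ell>0$, it contains $m+1$ points at mutual distance at least $\ell/(2m)$. Lagrange interpolation then bounds all coefficients by $O(\varepsilon\ell^{-m})$, so $\ell=O(\varepsilon^{1/m})$. Summing over the $mN+1$ hyperplanes gives $N\ge c\varepsilon^{-1/m}$.

**The Case $d=m=1$.** Take $f(x)=x^2/2$. Consider an interval $I$ from Lemma 5.1 on which $F$ varies by at least $64\sqrt\varepsilon$. If $|I|\ge32\sqrt\varepsilon$, then (5.2) gives $|E\cap I|\le4\sqrt\varepsilon\le|I|/8$. Otherwise $|F'|\ge2$, so $|F'-f'|\ge32\sqrt\varepsilon/|I|$, and again $|E\cap I|\le|I|/8$.

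At least length $1/8$ of $E\cap[1/4,1]$ therefore lies in the remaining intervals. At these points $f$ is within $65\sqrt\varepsilon$ of $V$. Since $f'\ge1/4$ there, we get $1/8\le520\sqrt\varepsilon\,\#V$. Hence $N\ge c\varepsilon^{-1/4}$.

**Size of the Targets.** The $k$-fold iterate of the tent map $1-|2u-1|$ equals $2\operatorname{dist}(2^{k-1}u,\mathbb Z)$ on $[0,1]$, as used in [12]. By the constructions in [16, Propositions 2 and 3], squares and products of bounded numbers are approximated within $\varepsilon'$ with bounded width, bounded parameters and depth $O(\log(1/\varepsilon'))$. Composing these networks proves the first property for all three functions. ∎

## 6 Conclusions

For Lipschitz targets, the minimal width $d+1$ costs only a polynomial factor in depth, even in the uniform norm. A sweep by half-space projections can run any confined reversible computation on its front, and each point pays for an incomplete computation only once. For approximation in measure, an overhead logarithmic in the accuracy requires exactly one unit more than the minimal width for $L^p$ universality, in all input and output dimensions.

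Our constructions use very large weights and say nothing about training. We do not claim that the exponent 3 in Theorem 2.3 is optimal. It remains open whether, for $d\ge2$, the power of $1/\varepsilon$ in the uniform norm can be replaced by a power of $\log(1/\varepsilon)$ at width $d+1$. For $d=1$, Theorem 2.5 shows that it cannot.

## A Proofs

### A.1 Proofs of Section 3

*Proof of Lemma 3.1.* For the projection (3.1), choose independent linear functionals $\mu_2,\dots,\mu_w$ that vanish on $\xi$. Since $\mu'(\xi)=1$, the affine map $A=(\mu,\mu_2+R,\dots,\mu_w+R)$ is invertible. We have $\mu\circ\pi=\mathrm{ReLU}(\mu)$ and $\mu_i\circ\pi=\mu_i$. For large $R$, it follows that $\pi=A^{-1}\circ\mathrm{ReLU}\circ A$ on the given bounded set. All intermediate images are bounded, and adjacent affine maps can be merged. ∎

*Proof of Lemma 3.3.* Put $A=2WB$. On $Q$, the preactivations in layer $l\le L+1$ are bounded by $A^l$. Let $q$ be the least integer, at least $\log_2(M+1)$, such that
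$$2^q\ge A^{L+1}(\ell+1)/\varepsilon,\qquad\ell=2W(2q+1)$$
Then $q\le C(b+\log_2M)$.

Represent $a\in2^{-q}\mathbb Z$ with $|a|<2^q$ by the word $X=2^q(a+2^q)$. Its leading digit $\beta_{2q}$ is 1 exactly when $a\ge0$, and
$$\mathrm{ReLU}(a)=2^{-q}\sum_{j<2q}2^j\beta_j\beta_{2q}$$
The product $\beta_j\beta_{2q}$ is the leading digit of the two-digit number $\beta_j+\beta_{2q}$. Starting from the concatenated words of a layer, one digit map writes all these two-digit numbers side by side. The result has at most $\ell$ digits, and the activations are linear functions of them. Likewise, the input $\mathbf j/M$ is a linear function of the digits of its code.

The preactivations of the next layer are thus affine functions of at most $\ell$ digits. Round their coefficients to $2^{-q}\mathbb Z$. The corresponding words, and hence their concatenation, are then given by one digit map.

The errors satisfy $E_0=0$ and $E_l\le WB\,E_{l-1}+(\ell+1)2^{-q}$. Therefore $E_l\le A^l(\ell+1)2^{-q}\le\varepsilon$. By induction, all computed values have modulus at most $A^{L+1}+1<2^q$, so no word overflows. We have used at most $2L+1$ digit maps of length at most $\ell$. ∎

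### A.2 Proofs of Section 4

*Proof of Lemma 4.3.* Let $u_1<\dots<u_\ell$ include all breakpoints. Since $\Psi$ is bounded, it is constant on $(-\infty,u_1]$ and on $[u_\ell,\infty)$. We arrange that
$$P_j(p)=p+\Psi(\min(p_i,u_j))$$
The first ramp is the translation by $\Psi(u_1)$, with $\lambda\equiv1$. For $\rho_{j+1}$, take
$$v=\Psi(u_{j+1})-\Psi(u_j),\qquad\lambda(p)=\frac{p_i-u_j-\Psi_i(u_j)}{u_{j+1}-u_j}$$
Then $1+\lambda'(v)$ is the slope of $u+\Psi_i(u)$ on $[u_j,u_{j+1}]$, which is positive. If $p_i\le u_j$, monotonicity gives $\lambda(P_j(p))\le0$. If $p_i\ge u_j$, then $\lambda(P_j(p))=(p_i-u_j)/(u_{j+1}-u_j)$. In both cases $\rho_{j+1}\circ P_j=P_{j+1}$. ∎

### A.3 Proofs of Section 5

*Proof of Lemma 5.1.* (1) Order the hidden units layer by layer. Let $\lambda_k(x)$ be the preactivation of unit $k$ when every ReLU is replaced by the identity. The convex sets
$$D_k=\{\lambda_1\ge0,\dots,\lambda_{k-1}\ge0,\ \lambda_k<0\},\qquad D_0=\{\lambda_k\ge0\text{ for all }k\}$$
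partition $\mathbb R^d$, and $F$ is affine on $D_0$. On $D_k$, the true preactivations in the layer of unit $k$ agree with the corresponding $\lambda_i$, and unit $k$ outputs zero. That layer has at most $d-1$ other units, so some $\xi\ne0$ is annihilated by their linear parts. The output of the layer, and hence $F$, is constant on every chord of $D_k$ parallel to $\xi$.

(2) Pad all hidden layers to $m$ units. The first affine image of $\mathbb R^d$ lies in a hyperplane. An affine map of $\mathbb R^m$ takes each hyperplane into a hyperplane. The ReLU either fixes a point or sends it into one of the $m$ coordinate hyperplanes. Each layer therefore adds at most $m$ hyperplanes.

(3) Pad to width 2, and apply the $2N$ scalar ReLUs one at a time. We maintain a subdivision of $[0,1]$ such that the state is affine on each interval. Before step $k$, each interval is mapped into one of $k$ lines, by the argument in (2).

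Step $k$ subdivides an interval only where its image crosses the relevant coordinate axis transversally. Each line has at most one such crossing. The set of images of subdivision points thus gains at most $k$ elements, while applying a map cannot increase its size. Starting from the two endpoints, we obtain $\#V\le2+N(2N+1)\le2(N+1)^2$. ∎
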